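# Bounding Counterfactual Information Flow with Partial Directed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed information (DI) is often read as the rate at which information flows from a process $Y$ to a process $X$. We compare it with the flow inside a mechanism that generates one copy of the pair, exactly and without delay. Every such mechanism carries a nonnegative counterfactual measure of the extent to which the realized past of $Y$ caused the realized value of $X$. The least possible mean $F$ of this measure is also the least entropy per step that must be communicated when noise is shared. Let $I$ be the DI per step and $I_k$ the partial DI with staleness $k$. For every pair with a joint density and finite DI over $n$ steps, with arbitrary memory and feedback, we prove

$$I\le F\le(1+\epsilon)I+\frac{C}{\epsilon^2}\Big(\sqrt{\textstyle\sum_k I_k/k^2}+\frac1n\Big),\qquad 0<\epsilon\le1,$$

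where $C$ is universal. We also prove a lower bound of the same square-root form, with a total variation distance in place of $\sqrt{I_k}$. For nondegenerate stationary Gaussian pairs with scalar $Y$, the resulting rates match up to universal constants. For a linear diffusion discretized with step $h$, the DI per unit time stays bounded while the necessary flow grows as $\sqrt{\log(1/h)}$.

**Index Terms:** Causality, counterfactuals, directed information, stale history, channel simulation.

## I. Introduction

Following Granger [2], the influence of one time series on another is usually measured by an improvement in prediction. Under logarithmic loss this gives directed information [3] and transfer entropy [4]. These quantities are commonly described as flows of information, although their definitions involve no mechanism through which anything flows.

Schamberg and Coleman [1] separate three questions about such influences:

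- Q1 concerns the effect of the random past $Y^{i-1}$ on $X_i$. DI answers it.
- Q2 concerns the effect of a realized past $y^{i-1}$ on a realized outcome $x_i$.
- Q3 concerns the effect of $y^{i-1}$ on the distribution of $X_i$. Their sample path measure answers it.

They set Q2 aside, because the density of DI can be negative and because Q2 needs counterfactuals. To control estimation bias, they also introduce *partial DI* (PDI), which measures the influence of only the most recent samples of $Y$. They leave its operational significance for future work.

We show that these two open ends are connected. A structural model for $X$ gives a natural answer to Q2, and the mean of that answer is the information that passes through the model. This mean is at least the DI. For some processes, every model needs far more than the DI. The excess is controlled by the PDI at all levels of staleness. Information that is needed late can be sent in efficient batches, while information that is needed at once cannot.

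Our contributions are the following:

- An upper bound on the least flow in terms of DI and PDI. It needs a joint density and finite DI, but no stationarity, Markov property or bound on the alphabets (Theorem 1).
- A lower bound in the same generality, valid for every mechanism (Theorem 2).
- The least flow rate, up to universal constants, of every nondegenerate stationary Gaussian pair with scalar $Y$ (Theorem 3).
- Binary and Gaussian examples in which the flow exceeds the DI by an unbounded factor, whose order we determine (Proposition 2).

Section II reviews earlier work. Section III defines the measure, Section IV states the bounds, and Section V evaluates them. Section VI discusses their limits. Proofs are in the appendices.

### A. Notation and Definitions

Samples are generated in the order $X_1,Y_1,\dots,X_n,Y_n$. The alphabets are finite or Euclidean. The joint law has a density $p$ with respect to counting or Lebesgue measure, and we fix versions of its conditional densities. We write $X_a^b=(X_a,\dots,X_b)$ and $X^b=X_1^b$, and drop indices outside $\{1,\dots,n\}$. The complete history is $\mathcal H_i=(X^{i-1},Y^{i-1})$.

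Logarithms are natural. The letter $C$ denotes universal constants, and $\asymp$ means equality up to universal positive factors.

The DI density and the DI per step are

$$\imath_i=\log\frac{p(X_i\mid\mathcal H_i)}{p(X_i\mid X^{i-1})},\qquad I=\frac1n\sum_iE\,\imath_i .$$

We assume $I<\infty$ throughout. The PDI per step, with the last $k$ samples of $Y$ withheld, is

$$I_k=\frac1n\sum_i c_i(k),\qquad c_i(k)=I(X_i;Y_{i-k}^{i-1}\mid X^{i-1},Y^{i-k-1}).$$

Each $c_i(k)$ is nondecreasing in $k$, and $I_k=I$ for $k\ge n$. Expanding by the chain rule and regrouping gives

$$I_k=\frac1n\sum_u I(Y_u;X_{u+1}^{u+k}\mid X^u,Y^{u-1}).\tag{1}$$

The total variation analogue of (1) is

$$\tau_k=\frac1n\sum_u E\,d_{\rm TV}\big(p_{X_{u+1}^{u+k}\mid X^u,Y^u},\ p_{X_{u+1}^{u+k}\mid X^u,Y^{u-1}}\big).$$

Our bounds use

$$S=\Big(\sum_{k\ge1}\frac{I_k}{k^2}\Big)^{1/2},\qquad T=\Big(\sum_{k\ge1}\frac{\tau_k^2}{k^2}\Big)^{1/2}.$$

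Pinsker's and Jensen's inequalities give $T\le S/\sqrt2$.

A stationary Gaussian pair is *nondegenerate* if its one-step prediction error, given the infinite past, has nonsingular covariance. For such pairs, and for stationary finite-alphabet pairs, the conditional entropies behind $c_i(k)$ and $E\,\imath_i$ converge as $i\to\infty$. Hence $I$ and $I_k$ converge as $n\to\infty$, and so does $S$ by dominated convergence. We mark these limits with a bar.

## II. Related Work

### A. Sample Path and Counterfactual Measures

The density $\imath_i$ is the local transfer entropy of [7]. Its conditional mean given $\mathcal H_i$ is the sample path measure of [1]. PDI is used in [1], [5] as an estimable lower bound on DI, and the recent survey [6] discusses it in that role.

Structural models and their counterfactuals are treated in [8]. Oberst and Sontag [11] propose a particular model for discrete dynamics. The measures of [9], [10] are built from interventions on transition probabilities. Our question is how small a counterfactual measure can be over all models of a given law.

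### B. Channel Simulation

When many independent copies are simulated together, information equals communication [12], [13]. For one copy, the bounds of [14], [15] can be applied at each time. In our notation they give

$$F\le I+\log(1+I)+C.\tag{2}$$

In networked control, DI is likewise a known lower bound that is achievable within a constant per step [19].

Bound (2) is accurate when $I$ is large. It does not tend to zero with $I$, and it ignores when the information is needed. It therefore says little about weak coupling or fine sampling. Interactive compression [17] avoids a constant cost per round, but it does not produce each symbol by a deadline.

The closest work is that of Li and El Gamal [15], whose functional representations are the one-step case of our mechanisms. We use their sampler as a component. Other borrowed ideas are credited where they appear.

## III. A Counterfactual Measure of Causal Influence

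A *mechanism* for $p$ consists of a noise variable $U$ and measurable functions $f_i$ such that the recursion

$$X_i=f_i(U,X^{i-1},Y^{i-1}),\qquad Y_i\sim p(\cdot\mid X^i,Y^{i-1})$$

produces the law $p$. Here $Y_i$ is conditionally independent of $U$ given $(X^i,Y^{i-1})$. The same noise may be used at several times, so the mechanism may have an internal state.

Suppose that $(u,x^i,y^{i-1})$ has occurred. Hold $u$ and $x^{i-1}$ fixed, and draw an alternative past $\tilde Y^{i-1}$ from the conditional law of $Y^{i-1}$ given these values. Define

$$K_i=-\log P\big(f_i(u,x^{i-1},\tilde Y^{i-1})=x_i\big)=-\log P(X_i=x_i\mid u,x^{i-1}).$$

This answers Q2 within the mechanism. It is nonnegative. It vanishes exactly when almost every compatible alternative past would have given the same outcome, and it is large when few would have.

The data do not identify the mechanism. We therefore study the flow that no mechanism can avoid:

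$$F=\inf_{\text{mechanisms}}\frac1n\sum_iE K_i=\inf_{\text{mechanisms}}\frac1nH(X^n\mid U).$$

Here $H$ is discrete entropy, which is infinite unless $X^n$ is discrete given $U$. For stationary pairs, put $\bar F=\limsup_nF$.

In a *real-time simulation*, a sender who has seen $\mathcal H_i$ sends a message $M_i$, and a receiver who sees only the messages then outputs $X_i$. They share noise $U$ and may also have private noise. The $Y_i$ are generated as above, and the joint law must be $p$. The following facts are elementary.

**Proposition 1.**

(a) Every mechanism satisfies $E\exp\sum_i(\imath_i-K_i)\le1$. In particular, $F\ge I$.

(b) $nF$ is the infimum of $H(M^n\mid U)$ over real-time simulations.

By (a), the probability that $\sum_iK_i$ falls more than $z$ below $\sum_i\imath_i$ is at most $e^{-z}$.

**Remark 1.** As in causal source coding [18], the cost in (b) is entropy. We do not round it to a whole number of bits at each step.

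## IV. Bounding the Information Flow

### A. Upper Bound

**Theorem 1.** For every pair with a joint density and finite DI, and every $0<\epsilon\le1$,

$$F\le(1+\epsilon)I+\frac{C}{\epsilon^2}\Big(S+\frac1n\Big).$$

Thus $F/I$ is close to one whenever $S+1/n$ is small compared with $I$. In that regime DI is the cost of a single copy of the system, even with feedback.

The mechanism keeps a *plan*, which is a sampled future of $X$, and outputs its symbols one at a time. The next symbol must have exactly the right conditional law. A symbol $k$ steps ahead is planned from a history that is stale by order $k$, and fresher information is blended in over order $k$ steps. The changes at different time scales are orthogonal, so the plan has to be replaced only at rate $O(S)$.

Keeping a sample for as long as its changing law allows is an idea from lazy online algorithms [20]. The arrangement of scales is a Whitney decomposition [24].

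### B. Lower Bound

**Theorem 2.** For every pair with a joint density, $F\ge T/4$.

Given the noise, a mechanism of low entropy follows its most likely continuation except at a few departures. A sample of $Y$ can affect the next $k$ outputs only if a departure falls among them. The proof tests this at all scales at once. It combines heavy path decomposition [21] with an entropy bound on selection bias of the kind used in [22].

### C. Matching Bounds

**Theorem 3.** For every nondegenerate stationary Gaussian pair with scalar $Y$ and $X$ of any finite dimension,

$$\bar F\asymp\bar I+\Big(\sum_{k\ge1}\frac{\bar I_k}{k^2}\Big)^{1/2}.$$

Moreover, every nonnegative, nondecreasing, eventually constant sequence is the sequence $(\bar I_k)$ of such a pair, with $\bar I$ equal to its final value.

For each such sequence, therefore, no upper bound that depends only on DI and PDI can improve on Theorem 1 by more than a universal factor.

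## V. Results for Three Models

We consider three stationary pairs.

1. *Delayed copying.* The $Y_i$ are independent fair bits. The bit $X_i$ equals $Y_{i-L}$ with probability $\frac12+\eta$, independently at each time, where $0<\eta\le\frac12$.

2. *Polling.* The $Y_i$ are independent fair signs. Given $Y$, the $X_i$ are independent signs with means $\frac1{2L}\sum_{j=1}^LY_{i-j}$, where $L\ge2$.

3. *A discretized diffusion.* For $0<h\le\frac13$ and independent standard normal variables $N_i,N_i'$,
$$Y_i=(1-h)Y_{i-1}+\sqrt h\,N_i,\qquad X_i=hY_{i-1}+\sqrt h\,N_i'.$$
This is the Euler scheme for an Ornstein–Uhlenbeck signal observed in white noise.

**Proposition 2.** The DI rate and the least flow rate have the following orders.

| Model | $\bar I$ | $\bar F$ |
|---|---|---|
| Delayed copying | $\eta^2$ | $\eta^2+\eta/\sqrt L$ |
| Polling | $1/L$ | $\sqrt{\log L}/L$ |
| Diffusion | $h$ | $h\sqrt{\log(1/h)}$ |

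In the first model, DI does not depend on the lag. It describes the flow only once $L$ is at least of order $\eta^{-2}$.

In the other two models, no single time scale is responsible for the excess. A logarithmic number of dyadic scales contribute comparable amounts to $\bar S^2$. Dividing the last row by $h$ shows that the flow per unit time diverges as $h\to0$, although the DI per unit time stays bounded.

## VI. Discussion

Every mechanism gives Q2 a nonnegative answer. In general, no mechanism makes the mean of that answer comparable to the DI. Theorem 1 bounds the discrepancy by the PDI, and Theorem 3 shows that for Gaussian pairs with scalar $Y$ the DI and PDI determine the flow up to constants.

The two bounds do not match for every process. Let $X_i=Y_{i-1}$, where the $Y_i$ are independent and rarely equal to one. Then $\bar F=\bar I$, while $\bar S\asymp\sqrt{\bar I}$ is much larger. A Gaussian pair with the same DI and PDI has $\bar F\asymp\sqrt{\bar I}$. A formula for all processes must therefore use more than these averages, and the distribution of the partial sample path measure of [1] is a natural candidate. We also do not know the best dependence on $\epsilon$ in Theorem 1.

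## Appendix A: Useful Lemmas

The first lemma is the Poisson functional representation.

**Lemma 1** ([15], [16])**.** Let $P\ll Q$ and $\rho=dP/dQ$. Let $\bar V_1,\bar V_2,\dots$ be independent samples from $Q$, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. If $L$ minimizes $t_l/\rho(\bar V_l)$ over $l$, then $\bar V_L\sim P$ and $E[L\mid\bar V_L]\le1+\rho(\bar V_L)$.

The next lemma describes a plan in pieces, so that little is wasted if the plan is abandoned.

**Lemma 2.** Let $0<\epsilon\le1$, let $m$ be a power of two, and let $\mu\ll\nu$ be densities on $\mathcal X^N$ with $N\le m$. A sender knows $\mu$ and $\nu$, a receiver knows only $\nu$, and they share noise. The sender can generate $W\sim\mu$ together with positive integers $L_1,L_2,\dots$ from which the receiver reads successive pieces of $W$, with the following property.

There is a probability mass function $\kappa$, depending only on $\epsilon$, for which the sum $\Lambda(s)$ of $-\log\kappa(L_j)$ over the integers needed to read $W^s$ satisfies

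$$\Lambda(s)\le(1+\epsilon)\log\frac{\mu(W^s)}{\nu(W^s)}+Z+2w(s)\quad\text{for all }1\le s\le N.$$

Here $Z$ and $w(s)$ are nonnegative random variables with

$$EZ\le C\epsilon^{-2},\qquad w(N)=0,\qquad \sum_sw(s)^2\le Cm.$$

*Proof.* Define $\delta$ by $(1+\delta)^3=1+\epsilon$, and let $\kappa(l)=l^{-1-\delta}/\zeta(1+\delta)$. Note that $\log\zeta(1+\delta)\le1/\delta$. Put

$$\ell(s)=\log\frac{\mu(W^s)}{\nu(W^s)},\qquad\ell(0)=0,\qquad M(s)=\max_{0\le v\le s}\ell(v).$$

*Pieces.* For $j\ge1$, let $e_j$ be the first $s\le N$ with $\ell(s)>j^3$. Let $b_j$ be the largest multiple of $\max(1,m2^{-j})$ that is less than $e_j$. If $e_j$ does not exist, put $b_j=N$. Put $b_0=0$.

The grids are nested, so $b_j$ is nondecreasing, and it eventually equals $N$. Also $\ell(b_j)\le j^3$. Each $b_j$ lies in a fixed set $\mathcal B_j$ that contains $N$ and has at most $2^j+1\le e^{2j}$ elements. The $j$th piece is $V_j=(b_j,W_{b_{j-1}+1}^{b_j})$, whose string may be empty.

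*Sampling.* Let $P_j$ be the conditional law of $V_j$ given $V^{j-1}$ under $\mu$. Let $Q_j$ choose $b_j$ uniformly among the elements of $\mathcal B_j$ that are at least $b_{j-1}$, and then extend the string according to $\nu$. The receiver knows $Q_j$. Generate the pieces in order by Lemma 1, using fresh noise for each, and let $L_j$ be the selected indices. Then $W\sim\mu$.

Write $\rho_j=(dP_j/dQ_j)(V_j)$. The density of $V^j$ under $\mu$ is at most $\mu(W^{b_j})$, so

$$\prod_{i\le j}\rho_i\le e^{\ell(b_j)}\prod_{i\le j}|\mathcal B_i|\le e^{j^3+2j^2}.$$

By Lemma 1, the conditional mean of $L_j/\rho_j$ given the earlier pieces and indices is at most $1+E_{P_j}[1/\rho_j]\le2$. Hence

$$Z_1=\log\Big(1+\sum_j4^{-j}\prod_{i\le j}\frac{L_i}{\rho_i}\Big)$$

has mean at most $\log2$. For every $j$ we then have $\sum_{i\le j}\log L_i\le j^3+4j^2+Z_1$.

*Cost of a prefix.* Reading $W^s$ takes $j=\min\{i:b_i\ge s\}$ pieces. With $d=j-1$,

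$$\Lambda(s)\le(1+\delta)(j^3+4j^2+Z_1)+\frac j\delta\le(1+\delta)^2d^3+2Z_1+C\delta^{-2}.\tag{3}$$

If $d\ge1$, then $b_d<s\le N$, so $e_d$ exists. If $d=0$ or $e_d\le s$, then $d^3\le M(s)$, and we put $w(s)=0$. Otherwise $b_d<s<e_d$, and we put $w(s)=d^3$.

For a given $d$, the second case occurs for at most $m2^{-d}$ values of $s$, and never for $s=N$. Thus

$$d^3\le M(s)+w(s),\qquad\sum_sw(s)^2\le m\sum_dd^62^{-d}\le Cm.\tag{4}$$

*Removing the maximum.* Let $Z_2=\max_{0\le s\le N}\,[M(s)-(1+\delta)\ell(s)]\ge0$. If $Z_2>z$, there is an integer $a\ge0$ such that $\ell$ reaches at least $a$ and, at that time or later, is below $(a+1-z)/(1+\delta)$. Under $\mu$, the process $e^{-\ell(s)}$ is a nonnegative supermartingale. Its maximal inequality, applied from the first time $\ell\ge a$, gives

$$P(Z_2>z)\le\sum_{a\ge0}\exp\frac{1-z-\delta a}{1+\delta}.$$

So $EZ_2\le C/\delta$. Substituting $M(s)\le(1+\delta)\ell(s)+Z_2$ into (3) and (4) proves the lemma. ∎

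The last lemma constructs the law of the plan.

**Lemma 3.** There are densities $q_i^-$ and $q_i$ for $x_i^n$, both functions of $\mathcal H_i$, with the following properties almost surely.

(a) The first marginal of $q_i$ is $p(x_i\mid\mathcal H_i)$, and conditioning $q_i$ on $x_i=X_i$ gives $q_{i+1}^-$.

(b) $q_i\ll\nu_i$, where $\nu_i=p(x_i^n\mid X^{i-1})$.

(c) $\displaystyle\sum_iE\int\Big(\sqrt{q_i}-\sqrt{q_i^-}\Big)^2\le180\,nS^2$.

*Proof. Construction.* Consider the dyadic intervals $J=[a,a+l)$, with $l\in\{\frac12,1,2,\dots\}$ and $a\in l\mathbb Z$, that contain one of $1,\dots,n$. Give $J$ the integer *label* $v_J=a-2l$ and the *ramp* $[a-2l/3,\ a-l/3]$. For real $t$, let $\lambda_J(t)$ be $0$ before the ramp, $1$ after it, and

$$\lambda_J(t)=\sin^2\Big(\frac{3\pi}{2l}\big(t-a+\tfrac{2l}3\big)\Big)$$

during it. A child interval has a larger label than its parent. Its ramp begins no earlier than its parent's ramp ends.

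Fix $t\in[i-1,i]$. Declare each $J$ *active* independently with probability $\lambda_J(t)$. For $s\ge i$, let $u_s$ be the largest label of an active interval containing $s$. One exists, because intervals with $a=0$ are always active.

An interval whose ramp has begun has $v_J<t\le i$, so $u_s\le i-1$. We may therefore define

$$q_{i,t}(x_i^n)=E_{\rm labels}\prod_{s=i}^np(x_s\mid x^{s-1},Y^{u_s}),\qquad\text{where }x^{i-1}=X^{i-1}.$$

Put $q_i^-=q_{i,i-1}$ and $q_i=q_{i,i}$. At $t=i$ the interval $[i,i+\frac12)$ is surely active, so $u_i=i-1$. This proves (a).

*The labels are monotone.* Suppose the ramp of $J=[a,a+l)$ has begun, and let $i\le s<a$. Then $s\ge a-2l/3$, which forces $l\ge2$. The interval of length $l/2$ containing $s$ has its left endpoint $a'$ in $[a-l,\ a-l/2]$. Its ramp ended at $a'-l/6\le a-2l/3\le t$, and its label is $a'-l\ge v_J$. Hence

$$u_s\ge v_J\quad\text{for all }i\le s<a.\tag{5}$$

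If $J$ is active, then also $u_s\ge v_J$ for every $s\ge i$ in $J$. It follows that $u_i\ge u_{i+1}\ge\cdots$ for every choice of active intervals.

Now fix the labels and draw $W_i,W_{i+1},\dots$ from the corresponding product. By induction on $s$, the triple $(X^{i-1},W_i^s,Y^{u_s})$ has the law of $(X^s,Y^{u_s})$. Indeed, each step discards some samples of $Y$ and appends a symbol drawn from the true conditional law given what remains.

Discarding all of $Y$ shows that $(X^{i-1},W_i^n)$ has the law of $X^n$, which gives (b). By (5), whenever $t$ lies in the ramp of $J$,

$$(X^{i-1},W_i^{a-1},Y^{v_J})\ \text{ has the law of }\ (X^{a-1},Y^{v_J}).\tag{6}$$

*Speed.* The intervals with $0<\lambda_J(t)<1$ are disjoint and lie in $[i,\infty)$. Their ancestors are active and their descendants are not. Let $\hat J$ be the parent of $J$. Then $q_{i,t}$ is a product of successive conditional densities, and locally in $t$ only the following factors vary:

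$$(1-\lambda_J)A_J+\lambda_JB_J,\qquad A_J=p(x_J\mid x^{a-1},Y^{v_{\hat J}}),\quad B_J=p(x_J\mid x^{a-1},Y^{v_J}).$$

The logarithmic derivative of each factor has mean zero given the earlier coordinates. These derivatives are therefore orthogonal under $q_{i,t}$, and

$$\Phi_t:=\int\frac{(\partial_tq_{i,t})^2}{q_{i,t}}=\sum_J\dot\lambda_J^2\,E_{q_{i,t}}\int\frac{(B_J-A_J)^2}{(1-\lambda_J)A_J+\lambda_JB_J}.$$

We have $\dot\lambda_J^2=9\pi^2l^{-2}\lambda_J(1-\lambda_J)$. The denominator is at least $\lambda_J(1-\lambda_J)(A_J+B_J)$. Also

$$\int\frac{(B-A)^2}{A+B}\le2\int\big(\sqrt B-\sqrt A\big)^2\le2D(B\Vert A).$$

By (6), the mean of $D(B_J\Vert A_J)$ over the history and the plan equals its mean under $p$. That mean is

$$\sum_{s\in J}I(X_s;Y^{v_J}\mid X^{s-1},Y^{v_{\hat J}})\le\sum_{s\in J}c_s(6l),$$

because $v_{\hat J}\ge a-5l$. Each ramp has length $l/3$, so

$$\int_0^nE\Phi_t\,dt\le6\pi^2n\sum_l\frac{I_{6l}}l\le72\pi^2nS^2.$$

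The last step uses $I_{6l}/l\le12\sum_{k=6l}^{12l-1}I_k/k^2$.

Finally, $t\mapsto\sqrt{q_{i,t}(x)}$ is absolutely continuous. By Cauchy–Schwarz, the integral in (c) is at most $\frac14\int_{i-1}^i\Phi_t\,dt$. Since $18\pi^2<180$, part (c) follows. ∎

## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

(a) Fix $U=u$. The mechanism then makes $x^n$ a function of $y^n$, and $Y^n$ has density $\prod_ip(y_i\mid x^i,y^{i-1})$. Multiplying this density by $\exp\sum_i\imath_i$ gives $p(y^n\mid x^n)$. Also $\exp(-\sum_iK_i)=P(X^n=x^n\mid u)$. The conditional expectation in question is therefore at most

$$\sum_{x^n}P(X^n=x^n\mid u)\int p(y^n\mid x^n)\,dy^n\le1.$$

Jensen's inequality gives $F\ge I$.

(b) A mechanism is a simulation with $M_i=X_i$. Conversely, a simulation is a mechanism whose noise $U'$ consists of $U$ and both private noises. It satisfies $H(X^n\mid U')\le H(M^n\mid U')\le H(M^n\mid U)$. ∎

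### B. Proof of Proposition 2

We use Theorems 1–3, whose proofs do not depend on this proposition. Lower bounds on $\tau_k$ pass to the limit in $T$ by Fatou's lemma.

*Delayed copying.* Here $\bar I\asymp\eta^2$, $\bar I_k=\bar I\,\mathbf 1\{k\ge L\}$ and $\tau_k\to\eta\,\mathbf 1\{k\ge L\}$. So $\bar S$ and $\lim T$ both have order $\eta/\sqrt L$. Apply Proposition 1 and Theorems 1 and 2.

*Polling.* Let $k\le L$. A true conditional law minimizes expected relative entropy among predictors with the same information. We may thus bound $c_i(k)$ using the predictor that omits the $k$ newest terms from the mean.

For signs with means $a$ and $b$, relative entropy is at most $(a-b)^2/(1-b^2)$. This gives $\bar I_k\le k/(3L^2)$, and in the same way $\bar I\le1/(3L)$. Hence $\bar S\le C\sqrt{\log L}/L$.

For the lower bound, take $L\le u\le n-k$ and condition on $(X^u,Y^{u-1})$. Let $R=\sum_{s=u+1}^{u+k}X_s$, with conditional mean $\bar R$. Let $\psi(R)$ be $(R-\bar R)/(5\sqrt k)$ clipped to $[-1,1]$.

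Change $Y_u$ from $-1$ to $1$ in the means of these $k$ outputs, one output at a time. Every intermediate law satisfies

$$E(R-\bar R)^2\le k+k\Big(\frac k{2L}\Big)^2\le\frac{5k}4.$$

So $|R-\bar R|\le3\sqrt k$ with probability at least $\frac12$. On that event, changing one output from $-1$ to $1$ raises $\psi$ by $2/(5\sqrt k)$. Such a change never lowers $\psi$.

Each step raises the probability that one output equals $1$ by $1/(2L)$. It therefore raises $E\psi$ by at least $1/(10L\sqrt k)$. After $k$ steps, the laws given $Y_u=\pm1$ are at total variation distance at least $\sqrt k/(20L)$. Thus

$$\liminf_n\tau_k\ge\frac{\sqrt k}{40L}\qquad(k\le L).$$

Theorems 1 and 2 now give the order of $\bar F$. Pinsker's inequality at $k=L$ gives $\bar I\ge1/(800L)$.

*Diffusion.* We have $\bar I_k=\frac12\log(1+hv_k)$, where $v_k=\operatorname{Var}(Y_{i-1}\mid X^{i-1},Y^{i-k-1})$. These variances satisfy

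$$v_0=0,\qquad v_{k+1}=\frac{(1-h)^2v_k}{1+hv_k}+h.$$

Since $\operatorname{Var}Y_i\le1$, we have $v_k\le\min(kh,1)$ and $\bar I\le h/2$. Also $v_{k+1}\ge(1-3h)v_k+h$, so $v_k\ge\frac13\big(1-(1-3h)^k\big)$.

Therefore $\bar I_k\asymp h\min(kh,1)$, $\bar I\asymp h$ and $\bar S^2\asymp h^2\log(1/h)$. Apply Theorem 3. ∎

## Appendix C: Proof of Theorems

### A. Proof of Theorem 1

If $S=0$, then $I=0$, and we may take $U=X^n$. Otherwise let $m\ge1$ be the least power of two that is at least $1/S$. Call the rounds $1,\ m+1,\ 2m+1,\dots$ *forced*. There are at most $nS+1$ of them.

*The mechanism.* In round $i$ the sender obtains a plan $W_i$ for $x_i^n$ and outputs its first symbol as $X_i$. The remainder $W_{i+1}^-$ is passed to the next round. Let $R_i$ indicate that a new plan is drawn in round $i$.

- In a forced round, $R_i=1$ and $W_i$ is drawn from $\mu_i=q_i$.
- In any other round, let $\beta_i=(1-q_i/q_i^-)^+(W_i^-)$ and $R_i=\mathbf 1\{\xi_i<\beta_i\}$, where $\xi_i$ is a fresh uniform variable. If $R_i=0$, keep $W_i=W_i^-$. Otherwise draw $W_i$ from the density $\mu_i$ proportional to $(q_i-q_i^-)^+$. If this function has integral zero, put $\mu_i=q_i$.

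The part of a new plan before the next forced round, or up to time $n$, is generated by Lemma 2 with reference law $\nu_i$. Lemma 3(b) permits this. The rest is drawn from its conditional law and is never described. Every draw uses fresh noise, and $U$ consists of all this noise and the $\xi_i$.

The second rule is a maximal coupling. So if $W_i^-\sim q_i^-$ given $\mathcal H_i$, then $W_i\sim q_i$ given $\mathcal H_i$. By Lemma 3(a), $X_i$ has the correct conditional law. Since $Y_i$ is conditionally independent of the plan, $W_{i+1}^-\sim q_{i+1}^-$ given $\mathcal H_{i+1}$. By induction, the mechanism produces $p$ exactly.

*Replacement probabilities.* For an unforced round, put

$$\alpha_i=P(R_i=1\mid\mathcal H_i,W_i)=(1-q_i^-/q_i)^+(W_i),\qquad r_i^2=4E\int\Big(\sqrt{q_i}-\sqrt{q_i^-}\Big)^2.$$

The inequality $(1-b/a)^+\le2|\sqrt a-\sqrt b|/\sqrt a$ gives $E\alpha_i^2\le r_i^2$ and $E\beta_i^2\le r_i^2$. By Lemma 3(c) and Cauchy–Schwarz,

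$$\sum r_i^2\le720\,nS^2,\qquad\sum r_i\le27\,nS,\qquad E\sum_iR_i\le28\,nS+1.\tag{7}$$

*The description.* The receiver knows $U$. In each unforced round it is told $R_i$, to which it assigns the probability $P(R_i\mid\xi_i)$. Whenever it needs a symbol beyond the decoded part of the current plan, it is told the next index of Lemma 2, to which it assigns probability $\kappa$.

For fixed $U$, these requests form a decision tree whose leaves determine $X^n$. The probabilities assigned to the leaves sum to at most one. Let $s_i$ be the number of symbols used from a plan drawn in round $i$. Then

$$H(X^n\mid U)\le\sum_{i\text{ unforced}}H(R_i\mid\xi_i)+E\sum_{i:R_i=1}\big[(1+\epsilon)\ell_i+Z_i+2w_i(s_i)\big],\tag{8}$$

where $\ell_i=\log(\mu_i/\nu_i)(X_i^{i+s_i-1})$. Lemma 2 applies to the random length $s_i$ because it holds for all lengths simultaneously. We bound the four terms in turn.

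*1) Replacement times.* Binary entropy satisfies $h_2(a)\le4a^{3/4}$, and $P(\beta_i>z)\le r_i^2/z^2$. Hence

$$H(R_i\mid\xi_i)=\int_0^1h_2\big(P(\beta_i>z)\big)\,dz\le r_i+4\int_{r_i}^\infty(r_i/z)^{3/2}\,dz=9r_i.$$

By (7), these terms sum to at most $CnS$.

*2) Likelihood ratios.* Define

$$G_i=\max_{i-1\le j\le n}\log\frac{\mu_i(X_i^j)}{\prod_{s=i}^jp(X_s\mid\mathcal H_s)}\ \ge0.$$

The density $\mu_i$ is a function of $\mathcal H_i$. Under $p$, the ratio is therefore a nonnegative supermartingale in $j$ that starts at one. Hence $P(G_i>z)\le e^{-z}$, which gives $EG_i\le1$ and $EG_i^2\le2$.

By definition, $\ell_i\le G_i+\sum_{s=i}^{i+s_i-1}\imath_s$. The used stretches of the plans partition $\{1,\dots,n\}$, so

$$E\sum_{i:R_i=1}\ell_i\le nI+\sum_iE[R_iG_i].$$

Given $(\mathcal H_i,W_i)$, the rest of the trajectory depends only on fresh randomness, so it is conditionally independent of $R_i$. In an unforced round this gives

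$$E[R_iG_i]=E[\alpha_iG_i]\le\sqrt2\,r_i.$$

A forced round contributes at most one. Thus $E\sum_{i:R_i=1}\ell_i\le nI+C(nS+1)$.

*3) Sampling overhead.* Each plan uses fresh noise, so $E[Z_i\mid R_i=1]\le C\epsilon^{-2}$. By (7), the total is at most $C\epsilon^{-2}(nS+1)$.

*4) Abandoned pieces.* A plan that survives to a forced round or through time $n$ has $w_i(s_i)=0$. In particular this term vanishes if $m=1$, so we may assume $m\le2/S$.

For an unforced round $i$, let $\hat w_i$ be the function $w$ of the inherited plan, evaluated at the number of its symbols already used. The pair $(\hat w_i,\beta_i)$ is independent of $\xi_i$. Lemma 2 gives $\sum\hat w_i^2\le Cm\sum_iR_i$. Therefore

$$E\sum_{i:R_i=1}w_i(s_i)=\sum_{i\text{ unforced}}E[\beta_i\hat w_i]\le\Big(\sum r_i^2\Big)^{1/2}\Big(Cm\,E\sum_iR_i\Big)^{1/2}\le C(nS+1).$$

Substituting the four bounds in (8) and dividing by $n$ proves the theorem. ∎

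### B. Proof of Theorem 2

Fix a mechanism with $H:=H(X^n\mid U)<\infty$, and assume $T>0$.

*Departures.* Condition on $U$. After each prefix of positive probability, choose a most likely next symbol by a fixed rule and call it the *default*. A path *departs* at each time when it takes another symbol. Let $N(x)$ be the number of departures of the path $x$. A symbol other than the default has conditional probability at most $\frac12$, so

$$EN(X^n)\le H/\log2.\tag{9}$$

Let $\omega^u(x)$ agree with $x$ through time $u$ and follow the defaults afterwards. If $x$ has no departure in $(u,u+k]$, then $x$ and $\omega^u(x)$ agree through time $u+k$.

*Tests.* For a fixed path $x$, define the random variables

$$g_{u,k}(x)=\mathbf 1\big\{p(x_{u+1}^{u+k}\mid X^u,Y^u)>p(x_{u+1}^{u+k}\mid X^u,Y^{u-1})\big\},$$

$$\phi_{u,k}(x)=g_{u,k}(x)-E[g_{u,k}(x)\mid X^u,Y^{u-1}].$$

The expectation integrates over $Y_u$ with $x$ held fixed. Substituting the actual path gives

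$$E\phi_{u,k}(X^n)=E\int g_{u,k}(x)\,\big[p(x_{u+1}^{u+k}\mid X^u,Y^u)-p(x_{u+1}^{u+k}\mid X^u,Y^{u-1})\big]\,dx_{u+1}^{u+k}.$$

These expectations sum over $u$ to $n\tau_k$. On the other hand, $\omega^u(X^n)$ is a function of $(U,X^u)$, and $Y_u$ is independent of $U$ given $(X^u,Y^{u-1})$. Hence $E\phi_{u,k}(\omega^u(X^n))=0$.

Put $\gamma_k=\tau_k/k^2$ and

$$Z(x)=\sum_u\sum_k\gamma_k\big[\phi_{u,k}(x)-\phi_{u,k}(\omega^u(x))\big].$$

Then $EZ(X^n)=nT^2$.

*Concentration for a fixed path.* Let $a_d=\sum_{k\ge d}\gamma_k$. The dual form of Hardy's inequality [23] states that

$$\sum_d\Big(\sum_{k\ge d}\frac{b_k}k\Big)^2\le4\sum_kb_k^2\qquad(b_k\ge0).$$

Taking $b_k=\tau_k/k$ gives $\sum_da_d^2\le4T^2$.

Fix $U$ and a path $x$ of positive conditional probability. The terms of $Z(x)$ indexed by $u$ are martingale differences. If $x$ has no departure after $u$, the $u$th term is zero. If its next departure is at time $u+d$, only the scales $k\ge d$ contribute, so the term is a centered version of a variable in $[-a_d,a_d]$.

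Each departure accounts for each distance $d$ at most once. The squares of these bounds therefore sum to at most $4T^2N(x)$. Hoeffding's lemma, applied conditionally at each $u$, gives

$$E\Big[\exp\Big(\frac{Z(x)}{2T}-\frac{N(x)}2\Big)\,\Big|\,U\Big]\le1.$$

*Selection.* Multiply by $P(X^n=x\mid U)$, sum over $x$, and average over $U$. All terms are nonnegative, so we may keep only the term $x=X^n$ inside the expectation. Jensen's inequality and (9) then give

$$\frac{nT}2=\frac{EZ(X^n)}{2T}\le H+\frac{EN(X^n)}2\le2H.$$

Thus $H/n\ge T/4$ for every mechanism. ∎

### C. Proof of Theorem 3

The upper bound follows from Theorem 1 with $\epsilon=1$. Proposition 1 gives $\bar F\ge\bar I$. If $\bar I>1$, then $\bar S\le\sqrt{\pi^2\bar I/6}\le2\bar I$, and the lower bound follows. So assume $\bar I\le1$.

Given $(X^u,Y^{u-1})$, let $\rho\ge0$ be the correlation between $Y_u$ and its linear regression on $X_{u+1}^{u+k}$, with $\rho=0$ if that regression is constant. The corresponding term of (1) is $-\frac12\log(1-\rho^2)$.

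If $\rho>0$, the two centered variables have the same sign with probability $\frac12+\frac1\pi\arcsin\rho$. Under the product of their conditional marginals, this probability is $\frac12$. The corresponding term of $\tau_k$ is the total variation distance between the conditional joint law and the product of its marginals. It is therefore at least $\rho/\pi$.

For fixed $k$, the terms of (1) with $u+k\le n$ converge to $\bar I_k$ as $u\to\infty$. Since $\bar I_k\le1$,

$$\liminf_n\tau_k^2\ge\frac{1-e^{-2\bar I_k}}{\pi^2}\ge\frac{\bar I_k}{2\pi^2}.$$

Fatou's lemma and Theorem 2 give $\bar F\ge\bar S/(4\sqrt2\,\pi)$.

For the last assertion, let $0\le d_1\le\dots\le d_L$ be the given sequence up to the point where it becomes constant. Choose $\theta_1,\dots,\theta_L$ with $1+\sum_{j\le k}\theta_j^2=e^{2d_k}$. Let the $Y_i$ be independent standard normal variables. Let the $k$th coordinate of $X_i\in\mathbb R^L$ be $\theta_kY_{i-k}$ plus independent standard normal noise. By (1), $\bar I_k=d_{\min(k,L)}$ and $\bar I=d_L$. ∎

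## References

[1] G. Schamberg and T. P. Coleman, "Measuring sample path causal influences with relative entropy," arXiv:1810.05250.

[2] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, vol. 37, 1969.

[3] J. L. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[4] T. Schreiber, "Measuring information transfer," *Phys. Rev. Lett.*, vol. 85, 2000.

[5] G. Schamberg and T. P. Coleman, "On the bias of directed information estimators," arXiv:1902.00580.

[6] D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, "Directed information: Estimation, optimization and applications in communications and causality," arXiv:2602.09711.

[7] J. T. Lizier, M. Prokopenko, and A. Y. Zomaya, "Local information transfer as a spatiotemporal filter for complex systems," *Phys. Rev. E*, vol. 77, 2008.

[8] J. Pearl, *Causality*, 2nd ed. Cambridge University Press, 2009.

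[9] D. Janzing, D. Balduzzi, M. Grosse-Wentrup, and B. Schölkopf, "Quantifying causal influences," *Ann. Statist.*, vol. 41, 2013.

[10] L. Albantakis, W. Marshall, E. Hoel, and G. Tononi, "What caused what? A quantitative account of actual causation using dynamical causal networks," arXiv:1708.06716.

[11] M. Oberst and D. Sontag, "Counterfactual off-policy evaluation with Gumbel-max structural causal models," *Proc. ICML*, 2019.

[12] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

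[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[17] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, vol. 42, 2013.

[18] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[19] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[20] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[21] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

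[22] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[23] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952, ch. IX.

[24] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970, ch. VI.
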